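# A damped minimum-norm Newton method almost always avoids double zeros of complementarity constraints under MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible points of a Mathematical Program with Complementarity Constraints (MPCC) solve a complementarity system that is usually underdetermined. Andreani, Júdice, Martínez and Martini proved fast convergence of an interior minimum-norm Newton method for this system under a rank assumption that excludes double zeros at the limit. We show that their algorithm can converge to a double zero, at best linearly, from an open set of starting points. We then prove that a different damping of the Newton direction turns their assumption into a conclusion. Let the constraints be $C^3$ and let the initial damping parameter lie outside a countable set. For almost every starting point, if the iterates accumulate at a feasible point satisfying MPCC-LICQ, then that point is strictly complementary and the whole sequence converges to it Q-quadratically. No monotonicity is assumed, and each iteration solves at most one linear system. Consequences are given for generic smooth problems, for target values and for lower-level problems of P-matrix type.

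*Keywords:* Complementarity constraints, Underdetermined systems, Newton's method, Strict complementarity, Singular solutions.

## 1. Introduction

Finding a feasible point of an MPCC amounts to solving the Horizontal Nonlinear Complementarity Problem

$$F(z):=\begin{bmatrix}H(z)\\ x\circ w\end{bmatrix}=0,\qquad z=(x,y,w)\in\Omega:=\{z: x\ge 0,\ w\ge 0\}. \tag{1}$$

Here $x,w\in\mathbb R^n$ with $n\ge1$, $y\in\mathbb R^m$, $N=2n+m$, $H:\mathbb R^N\to\mathbb R^r$ with $r\le n+m$, and $\circ$ is the componentwise product. Throughout the paper $H$ is of class $C^3$.

An index $i$ is *biactive*, or a *double zero*, at a solution $z^*$ if $x_i^*=w_i^*=0$. A solution without such indices is *strictly complementary*. A solution satisfies *MPCC-LICQ* if the rows of $H'(z^*)$, together with the unit vectors of the vanishing components of $x^*$ and $w^*$, are linearly independent.

Double zeros are the main local difficulty of MPCCs. A point with $b$ of them lies on $2^b$ branches of the feasible set, all of which enter the stationarity conditions (see, for example, [8]). Each double zero also produces a null row in $F'$.

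Andreani, Júdice, Martínez and Martini [2] proposed the algorithm PGUN for (1). It combines minimum-norm Newton steps with projected-gradient steps. Their local theory requires $F'$ to have full row rank at the limit, which is equivalent to MPCC-LICQ plus strict complementarity.

These two requirements differ in nature. MPCC-LICQ holds at all feasible points of a generic problem [14]. If $r=n+m$, it excludes double zeros by a dimension count. If $r<n+m$, it allows up to $n+m-r$ of them, and by the implicit function theorem they survive small perturbations of $H$. Thus, in the underdetermined case, genericity of the data does not justify the rank assumption. One has to know which solution the algorithm selects.

We answer this question for the algorithm DPGUN of Section 3, a variant of PGUN with a different steplength, controlled by a parameter $c_0>0$.

**Main Theorem.** *For every $c_0>0$ outside a countable set, the following holds for almost every $z^0\in Int(\Omega)$. If the sequence generated by DPGUN has a cluster point $z^*$ that solves (1) and satisfies MPCC-LICQ, then $z^*$ is strictly complementary and the whole sequence converges to $z^*$ Q-quadratically.*

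The smallness of the set of degenerate solutions does not explain this result. Under 2-regularity assumptions, singular solutions attract Newton-type methods from large sets of starting points [6], even when other solutions are nearby [5]. In Section 2 we show that a double zero satisfying MPCC-LICQ can attract PGUN itself.

The reason for avoidance is a hidden variational structure. After rescaling around a double zero, the minimum-norm iteration becomes a gradient *ascent* for a squared norm on a product of hyperbolas. The symmetry $(x,w)\mapsto(e^tx,e^{-t}w)$ makes every critical point of this ascent unstable, however $H$ couples the variables.

For monotone linear problems, Güler and Ye [7] showed that interior-point methods select maximally complementary solutions, by an argument that depends on monotonicity. For general complementarity systems, the LP-Newton and constrained Levenberg–Marquardt methods converge quadratically from all nearby points under a piecewise error bound [3, 4], which is weaker than MPCC-LICQ. They solve a linear or quadratic program at each iteration, and those results do not exclude degenerate limits. A nonsmooth Newton method for underdetermined systems is studied in [12]. We know of no earlier theorem showing that a Newton method selects strictly complementary solutions of a general nonmonotone system.

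Several of our tools are borrowed. Rescaling at a singular root appears in [6]. Residual-dependent damping with an adaptive constant is studied for underdetermined equations in [13]. The finite-length argument adapts [1, 10]. The passage from instability to a null set follows [9], with a generic steplength parameter as in [11].

Section 2 studies the Newton direction near double zeros. Section 3 presents the algorithm and its global convergence. The Main Theorem is proved in Section 4 and applied in Section 5. Section 6 contains conclusions.

**Notation.** $\|\cdot\|$ is the 2-norm and $A^\dagger$ is the Moore–Penrose pseudoinverse. The merit function is $f=\|F\|^2$, and "stationary" refers to its minimization over $\Omega$. We write $F^k=F(z^k)$. "Null" and "almost every" refer to Lebesgue measure. The letter $C$ denotes positive constants that do not depend on the iteration index.

## 2. Double zeros and the Newton direction

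Let $z\in Int(\Omega)$. Define $\rho_i=(x_i^2+w_i^2)^{1/2}$ and $R=\mathrm{diag}(1,\dots,1,\rho_1,\dots,\rho_n)$, of order $r+n$. Put $\kappa(z)=\|(R^{-1}F'(z))^\dagger\|$ if $F'(z)$ has full row rank, and $\kappa(z)=\infty$ otherwise. The last rows of $R^{-1}F'(z)$ have unit length, so $\kappa(z)\ge1$.

**Lemma 2.1.** *If a solution $z^*$ satisfies MPCC-LICQ, then $\kappa$ is bounded on the points of $Int(\Omega)$ near $z^*$.*

*Proof.* Otherwise $R^{-1}F'(z)$ tends to a matrix with dependent rows along some sequence $z\to z^*$. The first $r$ rows of the limit form $H'(z^*)$. Its row $r+i$ is a unit vector supported on those components of the $i$-th pair that vanish at $z^*$. By MPCC-LICQ these rows are independent, a contradiction. □

When $\kappa(z)<\infty$, the minimum-norm Newton direction is

$$d=F'(z)^\top\lambda,\qquad F'(z)F'(z)^\top\lambda=-F(z). \tag{2}$$

Since $w_id_{x_i}+x_id_{w_i}=-x_iw_i$, there are numbers $s_i$ such that

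$$(x_i+2d_{x_i},\ w_i+2d_{w_i})=s_i\,(x_i,-w_i). \tag{3}$$

For $z^+=z+\alpha d$, with $\alpha\in(0,1]$ and $\beta=\alpha/(2-\alpha)$, this gives

$$x_i^+=(1-\tfrac\alpha2)(1+\beta s_i)x_i,\qquad w_i^+=(1-\tfrac\alpha2)(1-\beta s_i)w_i. \tag{4}$$

In PGUN, the trial steplength along $d$ is the fraction $\tau_k$ of the step to the boundary, capped at 1. If $d$ is too long, or if this steplength is at most $c_{\rm small}\min\{1,\|d\|\}$, the direction $P_\Omega(z-\eta_k\nabla f(z))-z$ is tried instead, with steplength $\tau_k$. A trial is accepted whenever $\|F\|$ decreases by a fixed multiple of the squared length of the step. The next example is related to the jamming phenomenon of [15].

**Proposition 2.2.** *Let $n=m=r=1$ and $H=x+w-y$, so that all solutions satisfy MPCC-LICQ. Apply PGUN with the direction (2), $\eta_k=1/4$, a nondecreasing sequence $\tau_k\in[3/4,1)$, and the accepted trial point as the new iterate. There is $\varepsilon>0$ such that, if*

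$$-\varepsilon<y^0<0,\qquad 0<2w^0<x^0<3w^0,\qquad x^0<10^{-3}|y^0|,$$

*then $z^k\to0$ and $|y^{k+1}|\ge|y^k|/4$ for all $k$.*

*Proof.* Put $t=\max\{x,w\}/\min\{x,w\}$ and $\delta=\max\{x,w\}/|y|$. We show by induction that $H$ decreases and

$$y<0,\qquad t\ge3/2,\qquad\delta\le3\cdot10^{-3}.$$

At such a point $|y|\le H\le\frac32|y|$.

The projected-gradient direction is $(-x,H/2,-w)$. Its trial step keeps $t$ fixed and does not increase $\delta$. It multiplies $H$ by at most $5/8$ and $y$ by at least $1/4$.

For the Newton direction, minimizing $\|d\|$ over $s$ in (3) gives

$$s=\frac{(x-w)y}{x^2-xw+w^2},\qquad |s|\ge\frac1{3\delta}.$$

Comparison with $s=0$ gives $\|d\|\le2|y|$. The trial steplength is $\alpha=2\tau_k/(1+|s|)\le6\delta$. It multiplies the larger of $x,w$ by $1-\tau_k$, the smaller by $1+\tau_k-\alpha$, $H$ by $1-\alpha$, and $y$ by at least $1-2\alpha$.

Both directions have norm at most $2\|F\|$, and both trials reduce $\|F\|$ by at least $\alpha\|F\|/2-O(\alpha^2\|F\|^2)$, where $\alpha$ is the trial steplength. Hence both are accepted when $\varepsilon$ is small.

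Now number only the Newton iterations by $j$. The ratio of the formerly smaller variable to the formerly larger one becomes

$$t_{j+1}=\frac{1+\tau_j-\alpha_j}{(1-\tau_j)t_j}.$$

Thus $t_1\ge\frac73(1-\alpha_0)$ and $t_{j+2}\ge(1-\alpha_{j+1})t_j$. As long as $t_j\ge 3/2$, the two variables exchange roles at each Newton iteration, so $\delta_1\le3\delta_0$ and $\delta_{j+2}\le\frac23\delta_j$. Consequently $\sum\alpha_j\le72\delta_0<0.1$ and $t_j\ge2\prod(1-\alpha_i)>3/2$. This closes the induction.

If all late iterations were Newton iterations, $H$ and $\|d\|$ would stay away from zero while $\alpha_j\to0$. This would trigger a projected-gradient step. Hence there are infinitely many such steps, and $H=x+w+|y|\to0$. □

The origin is also the feasible point nearest to each of these starting points. Exact projection onto the feasible set would therefore select the double zero as well.

## 3. Damped underdetermined Newton algorithm and global convergence

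For $z\in Int(\Omega)$ define

$$h(z)=\|F(z)\|\Big(1+\sum_{i=1}^n\rho_i^{-2}\Big),\qquad \theta(z)=\|H(z)\|^2+\|x\circ w\|.$$

**DPGUN Algorithm**

**Step 0:** *Initialization.* Choose $z^0\in Int(\Omega)$ and $c_0>0$. For $k=0,1,\dots$ perform the following steps.

**Step 1:** *Damped Newton step.* If $F'(z^k)$ does not have full row rank, go to Step 3. Otherwise compute $\lambda^k,d^k$ from (2) and set $\alpha_k=1/(1+c_kh(z^k))$.

**Step 2:** *Acceptance.* If

$$z^k+\alpha_kd^k\in Int(\Omega), \tag{5}$$

$$\|F(z^k+\alpha_kd^k)\|\le(1-\tfrac34\alpha_k)\|F^k\|, \tag{6}$$

$$2\sum_{j=1}^{r+n}|\lambda_j^kF_j^k|\le c_k\,\theta(z^k), \tag{7}$$

set $z^{k+1}=z^k+\alpha_kd^k$ and $c_{k+1}=c_k$, and end the iteration. We call this a *Newton iteration*.

**Step 3:** *Projected-gradient step.* Let $g^k=P_\Omega(z^k-\nabla f(z^k))-z^k$. If $g^k=0$, stop. Otherwise let $t$ be the first of the numbers $1/(1+2^jc_0)$, $j=0,1,\dots$, such that

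$$f(z^k+tg^k)\le f(z^k)+\tfrac t2\nabla f(z^k)^\top g^k.$$

Set $z^{k+1}=z^k+tg^k$ and $c_{k+1}=2c_k$.

All iterates are interior, and $\|F^k\|$ is nonincreasing. Define

$$\beta_k=\frac{\alpha_k}{2-\alpha_k}=\frac1{1+2c_kh(z^k)},\qquad \pi_k=\prod_{j}(1-\tfrac12\alpha_j),$$

where the product runs over the Newton iterations $j<k$. At a Newton iteration, (4) and (5) give $\beta_k|s_i^k|<1$ and

$$\frac{x_i^{k+1}w_i^{k+1}}{\pi_{k+1}^2}=\big(1-(\beta_ks_i^k)^2\big)\frac{x_i^kw_i^k}{\pi_k^2}. \tag{8}$$

The damping is designed to control the loss in (8). Since $\beta_k\le\rho_i^2/(2c_k\|F^k\|)$, identity (3) yields

$$(\beta_ks_i^k)^2\le\frac{\beta_k}{2c_k\|F^k\|}\,\big\|(x_i^k+2d^k_{x_i},\,w_i^k+2d^k_{w_i})\big\|^2. \tag{9}$$

**Lemma 3.1.** *If $\kappa(z^k)\le\bar\kappa$, then $\|d^k\|^2\le\bar\kappa^2\sqrt n\,\theta(z^k)$. Suppose also that $F'$ is $L$-Lipschitz on the part of the segment $[z^k,z^k+\alpha_kd^k]$ lying in $\Omega$, and that*

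$$c_k\ge\hat c:=2\bar\kappa^2\max\{\sqrt n,L\}.$$

*Then (5)–(7) hold.*

*Proof.* Drop the index $k$ and put $\tilde F=R^{-1}F$. From (2), $\|d\|\le\bar\kappa\|\tilde F\|$ and $\|R\lambda\|\le\bar\kappa^2\|\tilde F\|$. Moreover,

$$\|\tilde F\|^2\le h\|F\|,\qquad \|\tilde F\|^2\le\|H\|^2+\tfrac12x^\top w\le\sqrt n\,\theta.$$

This proves the first claim. It also proves (7), because $\sum|\lambda_jF_j|\le\|R\lambda\|\|\tilde F\|$.

Since $\|F\|/\rho_i^2\le h$, we have $\|d\|/\rho_i\le\bar\kappa h$. By (3), $|s_i|\le1+2\bar\kappa h<1/\beta$, which gives (5). Finally, $\alpha h\le1/c$ implies

$$\|F(z+\alpha d)\|\le(1-\alpha)\|F\|+\tfrac L2\alpha^2\bar\kappa^2h\|F\|\le(1-\tfrac34\alpha)\|F\|.\qquad□$$

**Lemma 3.2.** *Suppose that $k,\dots,\ell-1$ are Newton iterations and that $\|d^j\|\le\gamma\,\theta(z^j)^{1/2}$ for $k\le j\le\ell$. Put $\varepsilon_k=\|F^k\|+\|F^k\|^{1/2}$. Then*

$$\|d^j\|\le\gamma\varepsilon_k\,\pi_j/\pi_k\quad(k\le j\le\ell),\qquad \sum_{j=k}^{\ell}\alpha_j\|d^j\|\le2\gamma\varepsilon_k.$$

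*Proof.* By (6), $\|H(z^j)\|\le\|F^k\|\pi_j/\pi_k$. By (8), $\|x^j\circ w^j\|\le\|F^k\|\pi_j^2/\pi_k^2$. This gives the first bound. The second follows from $\alpha_j\pi_j=2(\pi_j-\pi_{j+1})$ for $j<\ell$ and $\alpha_\ell\le1$. □

**Theorem 3.3.** *For every $z^0\in Int(\Omega)$ and $c_0>0$, the following statements hold.*

1. *If the algorithm does not stop and Step 3 is executed finitely often, then $z^k$ converges to a solution of (1).*
2. *If Step 3 is executed infinitely often, every cluster point of the iterates at which it is executed is stationary.*
3. *Let $z^*$ be a solution satisfying MPCC-LICQ and let $B$ be a neighborhood of $z^*$. If some iterate is close enough to $z^*$, all later iterates lie in $B$ and case 1 occurs. In particular, if $z^*$ is a cluster point, it is the limit.*
4. *If the limit is a strictly complementary solution satisfying MPCC-LICQ, the convergence is Q-quadratic.*

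*Proof.* 1. Eventually $c_k=c$, and (7) gives $\|d^k\|^2=-(\lambda^k)^\top F^k\le c\,\theta(z^k)/2$. By Lemma 3.2, $d^k$ is bounded and $z^k$ converges to some $z^*$.

Suppose that $F(z^*)\ne0$. Then (6) gives $\sum\alpha_k<\infty$, so $\pi_k$ has a positive limit. By (9), $(\beta_ks_i^k)^2=O(\alpha_k)$ is summable. By (8), every product $x_i^kw_i^k$ has a positive limit. Hence $h(z^k)$ is bounded and $\alpha_k$ stays away from zero, a contradiction.

2. We have $\nabla f(z^k)^\top g^k\le-\|g^k\|^2$, and $\nabla f$ is locally Lipschitz. Near a nonstationary point, Step 3 therefore decreases $f$ by a fixed positive amount. This can happen only finitely often.

3. Shrink $B$ to a ball on which $F'$ is Lipschitz and Lemma 2.1 applies, and let $z^k$ be the given iterate. The algorithm cannot stop in $B$, because at interior points of $B$ we have $F\neq0$ and $F'$ has full row rank.

While the iterates and Newton trial points stay in $B$, Lemma 3.1 allows at most $\nu=\max\{0,\lceil\log_2(\hat c/c_0)\rceil\}$ executions of Step 3. Each moves the iterate by at most $\|\nabla f\|=O(\|F^k\|)$. They separate at most $\nu+1$ runs of Newton iterations. By Lemmas 3.1 and 3.2, each run has length $O(\varepsilon_k)$, including its last trial step. So $B$ is never left if $z^k$ is close enough to $z^*$.

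4. By part 3, all late iterations are Newton iterations. All $\rho_i$ stay away from zero, so $1-\alpha_k$ and $\|d^k\|$ are $O(\|F^k\|)$. Hence $\|F^{k+1}\|=O(\|F^k\|^2)$ and

$$\|z^{k+1}-z^*\|\le\sum_{j>k}\|d^j\|=O(\|F^{k+1}\|)=O(\|z^k-z^*\|^2).\qquad□$$

## 4. Local convergence and avoidance of double zeros

Call a sequence generated by DPGUN *exceptional* if it converges to a solution $z^*$ that satisfies MPCC-LICQ and has a nonempty biactive set $I$. By Theorem 3.3, the Main Theorem reduces to showing that exceptional sequences start in a null set.

We first prove that all biactive variables of such a sequence vanish at the same rate. Next we show that their rescaled values converge. Finally, we identify the limit with an unstable fixed point of a smooth map.

In Sections 4.1–4.3 we fix an exceptional sequence. After discarding finitely many terms, all iterations are Newton iterations, $c_k=c$, and all iterates are close to $z^*$.

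### 4.1. Behaviour of the rescaled iterates

Lemma 3.2 gives $\|z^k-z^*\|=O(\|F^k\|^{1/2})$ and $\|d^k\|=O(\pi_k)$. By Taylor's formula, $\|F^{k+1}\|\le(1-\alpha_k)\|F^k\|+C\alpha_k^2\pi_k^2$, that is,

$$\frac{\|F^{k+1}\|}{\pi_{k+1}^2}\le(1-\beta_k^2)\frac{\|F^k\|}{\pi_k^2}+4C\beta_k^2.$$

Therefore

$$\|z^k-z^*\|^2=O(\|F^k\|),\qquad\|F^k\|=O(\pi_k^2). \tag{10}$$

Put $a_k=\|F^k\|/\pi_k$. Condition (6) reads $a_{k+1}\le(1-\beta_k/2)a_k$, so

$$\beta_ka_k\le2(a_k-a_{k+1}). \tag{11}$$

Let $E$ be the matrix with $Ez=(x_I,w_I)$. Define

$$Q(x_I,w_I)=x_I\circ w_I,\qquad G=\big(H,(x_jw_j)_{j\notin I}\big).$$

By MPCC-LICQ, the rows of $G'(z)$ and $E$ together are independent for $z$ near $z^*$. Let $\Pi(z)$ be the orthogonal projector onto $\ker G'(z)$. Then $K(z)=E\Pi(z)E^\top$ is positive definite, with eigenvalues at most 1.

For a scale $\pi>0$ introduce

$$u=Ez/\pi,\qquad\omega=G(z)/\pi^2,\qquad\hat d=d/\pi.$$

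Let $\lambda_I$ be the part of $\lambda$ associated with the products indexed by $I$. Split (2) along $\ker G'$ and its orthogonal complement, and use $Q'(u)E\hat d=-Q(u)$. This gives

$$\begin{aligned}\hat d&=-\pi G'^\dagger\omega+\Pi E^\top Q'(u)^\top\lambda_I,\\ \lambda_I&=-\big(Q'(u)KQ'(u)^\top\big)^{-1}\big(Q(u)-\pi Q'(u)EG'^\dagger\omega\big).\end{aligned} \tag{12}$$

Define

$$p=u+2E\hat d=u-2\pi EG'^\dagger\omega+2KQ'(u)^\top\lambda_I. \tag{13}$$

Along the sequence we take $\pi=\pi_k$. Then $u^k$, $\omega^k$ and $p^k$ are bounded, and

$$u^{k+1}=u^k+\beta_kp^k. \tag{14}$$

By (3), $p$ lies in $T(u):=\ker Q'(u)$. The last term of (13) is orthogonal to $T(u)$ in the inner product defined by $K(z)^{-1}$. Thus $p$ is the projection of $u-2\pi EG'^\dagger\omega$ onto $T(u)$ in that inner product.

We now freeze the inner product at the limit:

$$\langle u,v\rangle_*=u^\top K(z^*)^{-1}v,\qquad V(u)=\tfrac12\|u\|_*^2.$$

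Note that $\|u\|\le\|u\|_*$. Let $\Gamma(u)$ be the $*$-orthogonal projection of $u$ onto $T(u)$. It is the gradient of the restriction of $V$ to the level set of $Q$ through $u$.

If the columns of $Z$ are orthonormal, the projector onto their span in the inner product defined by $S$ is $Z(Z^\top SZ)^{-1}Z^\top S$. It is locally Lipschitz in $S$, uniformly in $Z$. Since $\|u^k\|\le\|z^k-z^*\|/\pi_k$, (10) gives

$$\|p^k-\Gamma(u^k)\|_*=O\big(\|z^k-z^*\|\,\|u^k\|+a_k\big)=O(a_k). \tag{15}$$

**Lemma 4.1.** *The tails $D_k=\sum_{j\ge k}\beta_j\|p^j\|_*^2$ are finite, $V(u^k)$ has a limit $\bar V$, and*

$$\bar V-V(u^k)\ge D_k-Ca_k. \tag{16}$$

*Moreover, $Q(u^k)$ decreases to a vector $\bar q>0$.*

*Proof.* Since $p^k\in T(u^k)$, (14) and (15) give

$$V(u^{k+1})-V(u^k)\ge\beta_k\langle\Gamma(u^k),p^k\rangle_*\ge\beta_k\|p^k\|_*^2-C\beta_ka_k.$$

The first three claims follow from (11) and the boundedness of $u^k$.

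By (8), it remains to prove that the left side of the following consequence of (9) is summable:

$$\sum_{i\in I}(\beta_ks_i^k)^2\le\frac{\beta_k\pi_k^2\|p^k\|^2}{2c\|F^k\|}. \tag{17}$$

Since $\langle u,\Gamma(u)\rangle_*\ge0$, we have $\|u+\beta\Gamma(u)\|_*\ge\|u\|_*$. By (11), (14) and (15), the sequence $\|u^k\|_*-C_1a_k$ is therefore nondecreasing for a suitable constant $C_1$. There are two cases.

*Case 1: this sequence has a positive term.* Then $\|u^k\|$ stays away from zero. By (10), $\pi_k^2=O(\|F^k\|)$. The right side of (17) is $O(\beta_k\|p^k\|^2)$, which is summable.

*Case 2: $\|u^k\|_*\le C_1a_k$ for all $k$.* Then $\|p^k\|=O(a_k)$ by (15). The right side of (17) is $O(\beta_k\|F^k\|)=O(\beta_ka_k)$, which is summable by (11). □

Thus $u^k$ remains in a compact subset of the open positive orthant. By (10), $h(z^k)$ is bounded. Consequently:

$$\inf_k\beta_k>0,\qquad\pi_k\to0\text{ geometrically},\qquad a_k=O(\pi_k),\qquad p^k\to0. \tag{18}$$

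### 4.2. Convergence of the rescaled sequence

The critical points of $V$ on a level set of $Q$ need not be isolated, and the level $Q(u^k)$ drifts. Test (7) ensures that this drift cancels at most about half of the increase of $V$.

**Lemma 4.2.** *The sequence $u^k$ converges to a point $\bar u>0$ with $\Gamma(\bar u)=0$.*

*Proof.* By (8) and Lemma 4.1, $\|x^k\circ w^k\|/\pi_k^2$ decreases to some $\bar m>0$. Hence $\|F^k\|\ge\bar m\pi_k^2$, and (17) gives

$$\sum_{j\ge k}\sum_{i\in I}(\beta_js_i^j)^2\le\frac{D_k}{2c\bar m}. \tag{19}$$

By (10), $\theta(z^k)/\pi_k^2\to\bar m$. Test (7) then gives $|(\lambda_I^k)_i|\,Q_i(u^k)\le c\bar m/2+o(1)$. In particular, $\lambda_I^k$ is bounded.

Let $u_{[i]}$ denote $u$ with all pairs except the $i$-th replaced by zero. By (13) and (18), $K(z^*)^{-1}u^k=-2Q'(u^k)^\top\lambda_I^k+o(1)$. Hence

$$|\langle u^k,u^k_{[i]}\rangle_*|=4|(\lambda_I^k)_i|\,Q_i(u^k)+o(1)\le2c\bar m+o(1). \tag{20}$$

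Let $\mathcal M=\{u>0:Q(u)=\bar q\}$, and move $u^k$ onto $\mathcal M$ by setting

$$v^k=u^k-\sum_{i\in I}\delta_i^ku^k_{[i]},\qquad1-\delta_i^k=\prod_{j\ge k}\big(1-(\beta_js_i^j)^2\big)^{1/2}.$$

By (19), $\sum_i\delta_i^k\le(1+o(1))D_k/(4c\bar m)$. Together with (20), this yields

$$\|v^k-u^k\|=O(D_k),\qquad|V(v^k)-V(u^k)|\le(\tfrac12+o(1))D_k.$$

Thus $V(v^k)\to\bar V$ and, by (16) and (18), for large $k$,

$$D_k\le3|\bar V-V(v^k)|+C\pi_k. \tag{21}$$

The function $V$ is analytic on the analytic manifold $\mathcal M$, and the $v^k$ lie in a compact subset of $\mathcal M$. The Łojasiewicz gradient inequality [10] and a finite covering give $\vartheta\in(0,1)$ such that

$$|V(v)-\bar V|^\vartheta\le C\|\Gamma(v)\|_*$$

on this subset, whenever $V(v)$ is close to $\bar V$.

The map $\Gamma$ is Lipschitz on compact subsets of the open orthant. By (15), $\|\Gamma(v^k)\|_*\le\|p^k\|_*+C(D_k+\pi_k)$. Combining these bounds with (21) and $D_k=o(D_k^\vartheta)$, we obtain for large $k$

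$$D_k^\vartheta\le C\big(\|p^k\|_*+\pi_k^\vartheta\big).$$

If $\|p^k\|_*\ge\pi_k^\vartheta$, the concavity of $t^{1-\vartheta}$ gives

$$\beta_k\|p^k\|_*=\frac{D_k-D_{k+1}}{\|p^k\|_*}\le2C\,\frac{D_k-D_{k+1}}{D_k^\vartheta}\le\frac{2C}{1-\vartheta}\big(D_k^{1-\vartheta}-D_{k+1}^{1-\vartheta}\big).$$

Otherwise $\beta_k\|p^k\|_*\le\pi_k^\vartheta$. Both bounds are summable, so $u^k$ converges by (14). Finally, (15) and (18) give $\Gamma(\bar u)=0$. □

### 4.3. Instability of the limit

Choose a matrix $A$ such that $z\mapsto(Ez,G(z),Az)$ is a coordinate system on an open neighborhood $U$ of $z^*$. Shrink $U$ so that $\rho_j>0$ on it for $j\notin I$.

For $\zeta=(\pi,u,\omega,\chi)$ with $u>0$, let $z(\zeta)\in U$ be the point with coordinates $(\pi u,\pi^2\omega,\chi)$, when there is one. We now allow $\pi\le0$. Define $\hat d$ and $p$ by (12) and (13). Define $\alpha=1/(1+ch)$ and $\beta=1/(1+2ch)$, where

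$$h=\|(\omega,Q(u))\|\Big(\pi^2+\sum_{i\in I}\|u_{[i]}\|^{-2}+\pi^2\sum_{j\notin I}\rho_j^{-2}\Big).$$

For $\pi>0$ and $z(\zeta)\in Int(\Omega)$, this agrees with $h(z(\zeta))$. Let $\Phi(\zeta)=\zeta^+$ be given by

$$\begin{aligned}\pi^+&=(1-\tfrac\alpha2)\pi,\qquad u^+=u+\beta p,\qquad\chi^+=\chi+\alpha\pi A\hat d,\\ \omega^+&=(1-\beta^2)\omega+4\beta^2\int_0^1(1-t)\,G''\big(z(\zeta)+t\alpha\pi\hat d\big)[\hat d,\hat d]\,dt.\end{aligned}$$

Since $H\in C^3$, the map $\Phi$ is $C^1$, also across $\pi=0$. It depends only on $I$, $c$ and the chart. By (14) and Taylor's formula, $\zeta^k=(\pi_k,u^k,\omega^k,Az^k)$ is an orbit of $\Phi$.

**Lemma 4.3.** *The sequence $\zeta^k$ converges to a fixed point $\bar\zeta$ of $\Phi$, and $\Phi'(\bar\zeta)$ has a real eigenvalue greater than 1.*

*Proof.* By (12) and Lemma 4.2, $\hat d^k$ has a limit $\bar d$. Put $\bar\omega=2G''(z^*)[\bar d,\bar d]$. Then

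$$\omega^{k+1}-\bar\omega=(1-\beta_k^2)(\omega^k-\bar\omega)+o(1),$$

so $\omega^k\to\bar\omega$ by (18). Hence $\zeta^k\to\bar\zeta=(0,\bar u,\bar\omega,Az^*)$, which is a fixed point by continuity.

The map $\Phi$ preserves the conditions $\pi=0$ and $\chi=Az^*$. Under these conditions $u^+=u+\beta(u,\omega)\Gamma(u)$. Since $\Gamma(\bar u)=0$, the derivative of the restricted map at $\bar\zeta$ is block triangular. One diagonal block is $\mathrm{Id}+\bar\beta\,\Gamma'(\bar u)$, with $\bar\beta=\beta(\bar\zeta)>0$. It suffices to find a positive eigenvalue of $\Gamma'(\bar u)$.

On $\mathcal M$ the field $\Gamma$ is the gradient of $V|_{\mathcal M}$, and it vanishes at $\bar u$. Therefore $\Gamma'(\bar u)$ maps $T(\bar u)$ into itself and acts there as the $*$-self-adjoint Hessian of $V|_{\mathcal M}$.

Write $\bar u=(\bar u_x,\bar u_w)$ and consider the curve

$$\gamma(t)=(e^t\bar u_x,\ e^{-t}\bar u_w).$$

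It lies in $\mathcal M$ and satisfies $\gamma''=\gamma$. Thus

$$\langle\Gamma'(\bar u)\gamma'(0),\gamma'(0)\rangle_*=(V\circ\gamma)''(0)=\|\gamma'(0)\|_*^2+\|\bar u\|_*^2>0,$$

and the Hessian has a positive eigenvalue. □

### 4.4. Quadratic convergence from almost every starting point

The next two lemmas are of standard type (compare [9, 11]). We prove them because our maps need not be invertible.

**Lemma 4.4.** *Let $\Phi$ be $C^1$ near a fixed point $\bar\zeta$, and let $\Phi'(\bar\zeta)$ have spectral radius greater than 1. Then $\bar\zeta$ has an open neighborhood $B$ such that the points whose orbits stay in $B$ form a null set.*

*Proof.* Split the space into the invariant subspaces $Y_+$ and $Y_-$ of the eigenvalues with modulus greater than 1 and at most 1, respectively. For small $\epsilon>0$, choose norms in which $\Phi'(\bar\zeta)$ expands $Y_+$ by at least $1+5\epsilon$ and has norm at most $1+\epsilon$ on $Y_-$. Use the maximum of the two norms. Let $B$ be a ball around $\bar\zeta$ on which $\Phi-\Phi'(\bar\zeta)$ is $\epsilon$-Lipschitz.

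Suppose that two orbits in $B$ differ at some time by a vector $v$ with $\|v_+\|\ge\|v_-\|$. The next difference $v'$ satisfies

$$\|v'_+\|\ge(1+4\epsilon)\|v_+\|,\qquad\|v'_-\|\le(1+2\epsilon)\|v_+\|.$$

By induction the difference is unbounded unless $v=0$. So the Borel set in question meets each translate of $Y_+$ at most once. It is null by Fubini's theorem. □

**Lemma 4.5.** *Let $\mathcal O\subset\mathbb R^N$ be open, and let $d:\mathcal O\to\mathbb R^N$ and $h:\mathcal O\to(0,\infty)$ be $C^1$. For all but countably many $c>0$, preimages of null sets under $\Psi_c(z)=z+d(z)/(1+ch(z))$ are null.*

*Proof.* For fixed $z$, the function $(1+ch(z))^{2N}\det\Psi_c'(z)$ is a polynomial in $c$ of degree at most $2N$. It is nonzero, because $\Psi_c'(z)\to\mathrm{Id}$ as $c\to\infty$. Each $z$ thus lies in at most $2N$ of the sets $\{\det\Psi_c'=0\}$. Hence only countably many of these sets have positive measure. For any other $c$, the complement of that set is covered by countably many open sets on which $\Psi_c$ is a diffeomorphism. □

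**Proof of the Main Theorem.** Every iteration applies a map $\Psi_c$ as in Lemma 4.5, with $c\in\{2^jc_0:j\ge0\}$. This is clear for Newton iterations. In Step 3 take $h\equiv1$, and note that the direction coincides with one of finitely many $C^1$ maps, each component being $-\partial_jf$ or $-z_j$. After excluding countably many values of $c_0$, preimages of null sets under all these maps are null.

For each nonempty $I$, cover the MPCC-LICQ solutions with biactive set $I$ by countably many charts as in Section 4.3. For each chart and each $c\in\{2^jc_0\}$, consider the fixed points of $\Phi$ at which the spectral radius exceeds 1. Cover them by countably many neighborhoods $B$ given by Lemma 4.4.

On $\{\pi>0\}$ the map $\zeta\mapsto(\pi,z(\zeta))$ is a diffeomorphism onto its image. It carries the countably many null sets of Lemma 4.4 into one null Borel set $W\subset(0,\infty)\times\mathbb R^N$. By Fubini's theorem, the set

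$$\mathcal Z=\big\{z:\ \{\pi:(\pi,z)\in W\}\text{ has positive measure}\big\}$$

is null.

Consider an exceptional sequence. By Lemma 4.3, for some $k$ the compact set $\{\zeta^j:j\ge k\}\cup\{\bar\zeta\}$ lies in one of the neighborhoods $B$. Replacing every $\pi_j$ by $t\pi_j$ produces another orbit of $\Phi$, namely

$$(t\pi_j,\ u^j/t,\ \omega^j/t^2,\ Az^j),\qquad j\ge k.$$

For $t$ near 1, this orbit also stays in $B$. Hence $z^k\in\mathcal Z$.

Thus $z^0$ lies in the preimage of $\mathcal Z$ under one of countably many finite compositions of the maps $\Psi_c$. The union of these preimages is null. For $z^0$ outside it, parts 3 and 4 of Theorem 3.3 give the conclusion. □

**Remark.** "Almost every" cannot be replaced by "every". In the problem of Proposition 2.2, the equality $x^0=w^0$ is preserved by symmetry, and Theorem 5.3 below then forces convergence to the origin. Nor can MPCC-LICQ be omitted: for $n=1$, $m=0$ and $H=x-w$, the only solution is a double zero.

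## 5. Generic problems, target values and equilibrium constraints

Below, "almost always" means for all $c_0$ outside a countable set and, for each such $c_0$, almost every $z^0\in Int(\Omega)$.

**Corollary 5.1.**

*(a) Let $z^*$ be a solution satisfying MPCC-LICQ, possibly with double zeros. When started close enough to $z^*$, DPGUN almost always converges Q-quadratically to a strictly complementary solution. The neighborhood may depend on $c_0$.*

*(b) Suppose that all solutions satisfy MPCC-LICQ. Then, almost always, a bounded run either converges Q-quadratically to a strictly complementary solution, or stops or accumulates at a stationary point with $f>0$.*

*Proof.* MPCC-LICQ holds at all solutions near $z^*$, so (a) follows from Theorem 3.3(3) and the Main Theorem.

For (b), a run can stop only at an interior point, where $f>0$. By Theorem 3.3, an infinite bounded run has a stationary cluster point. If that point is a solution, the Main Theorem applies. □

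As in [2], a target constraint $\varphi(z)\le\bar\varphi$ is put into the form (1) by adding

$$\varphi(z)+v_1=\bar\varphi,\qquad v_1v_2=0,\qquad v_1,v_2\ge0. \tag{22}$$

The next proposition shows that the hypothesis of Corollary 5.1(b) is generic, with or without a target. Part (a) is essentially the result of [14].

**Proposition 5.2.** *Let $H$ and $\varphi$ be $C^\infty$.*

*(a) For almost every $q\in\mathbb R^r$, all solutions of (1) with $H$ replaced by $H+q$ satisfy MPCC-LICQ.*

*(b) If all solutions of (1) satisfy MPCC-LICQ, the same is true of the system (1), (22) for almost every $\bar\varphi$.*

*Proof.* MPCC-LICQ says that $H'$ is onto when restricted to the coordinate subspace defined by the vanishing components of $x$ and $w$. There are $3^n$ such subspaces, and Sard's theorem on each of them gives (a).

In (b), the solutions of (1) with a given zero pattern form a smooth manifold. Almost every $\bar\varphi$ is a regular value of $\varphi$ on all these manifolds. This gives MPCC-LICQ where $v_1=0$. Where $v_1>0$ it is immediate. □

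**Theorem 5.3.** *Suppose that $F'$ is Lipschitz on $\Omega$ and $\kappa$ is bounded on $Int(\Omega)$. Then DPGUN converges to a solution from every $z^0\in Int(\Omega)$.*

*These assumptions hold if $H=\psi(x,y)+q-w$, where $\psi\in C^\infty$, $\psi'$ is Lipschitz, and $\psi'_x$ takes its values in a compact set of P-matrices. In this case, for almost every $q$, the limit is almost always strictly complementary and the convergence is then Q-quadratic.*

*Proof.* The algorithm cannot stop, since $F'$ has full row rank and $F\ne0$ on $Int(\Omega)$. By Lemma 3.1, Step 3 is executed finitely often. Theorem 3.3(1) gives convergence to a solution.

For the stated $H$, the $(x,w)$-columns of $R^{-1}F'$ form the matrix

$$\begin{bmatrix}M&-\mathrm{Id}\\ \tilde W&\tilde X\end{bmatrix},$$

where $M=\psi'_x$, and $\tilde X,\tilde W$ are nonnegative diagonal matrices with $\tilde X^2+\tilde W^2=\mathrm{Id}$. A null vector $(d_x,d_w)$ of any such matrix satisfies $(d_x)_i(Md_x)_i\le0$ for all $i$. Since $M$ is a P-matrix, the vector is zero. By compactness the inverses are uniformly bounded, and so is $\kappa$. The last claim follows from Proposition 5.2(a) and the Main Theorem. □

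## 6. Conclusions

Double zeros of underdetermined complementarity systems persist under perturbation of the data, and they can attract an interior Newton method with the usual steplength. With the damping introduced here, those satisfying MPCC-LICQ are almost always avoided. Strict complementarity of the limit, and with it quadratic convergence, is then produced by the iteration and need not be assumed.

The result is asymptotic. It gives no bound on the number of iterations before the quadratic phase, and we have not tested the algorithm numerically. It does not cover a target exactly equal to the optimal value, where the augmented system violates MPCC-LICQ. A natural next question is how the time spent near double zeros is distributed over the starting points.
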